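\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Mutual information for the stochastic block model\\
on any host graph and at any density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the mutual information of the stochastic block model when edges
can appear only along a prescribed host graph of large degree. For every
$D$-regular host, any fixed number of groups and every matrix of edge
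probabilities, the mutual information per node is within $O(D^{-1/90})$ of a
single-letter expression that does not depend on the host. Nothing is assumed
about the density, the signal-to-noise ratio, the sign of the interaction or
the geometry. In particular, the observed graph may have bounded average
degree. For irregular hosts and inhomogeneous channels we prove a
node-dependent formula. The proof runs two inference problems along one
adaptive interpolation path.
\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) \cite{HLL}, nodes carry independent hidden
labels, and two nodes are joined with a probability determined by their
labels. The mutual information between the labels and the graph measures how
much of the partition can be learned, and its singularities locate the
information-theoretic phase transitions. The cavity method predicts its value
\cite{DKMZ}.

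For two groups and diverging average degree, the prediction was proved by
Deshpande, Abbe and Montanari \cite{DAM} in the symmetric case, and by Lelarge
and Miolane \cite{LM} in the asymmetric case. Barbier, Chan and Macris
\cite{BCM}, whose theorem is our starting point, gave a direct proof by
adaptive interpolation that allows degrees of up to linear order. Extensions
treat several groups with a definite interaction matrix \cite{RMV}, Gaussian
models of finite rank without definiteness \cite{CMX}, and positive
semidefinite noise profiles that are blockwise constant or converge to a
bounded kernel \cite{GKKZ}.

At bounded degree, the disassortative case was solved in \cite{CKPZ,DM1}, and
the symmetric assortative two-group case in \cite{YP}, building on
\cite{ACGP}. For two general groups, Dominguez and Mourrat proved a one-sided
bound \cite{DM1}. Assuming convergence of an enriched free energy, they also
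represented the limit as the value of a functional at an unspecified fixed
point \cite{DM2}.

All these models have a mean-field geometry. Here we let edges appear only
along a deterministic \emph{host}, such as a hypercube, a torus with
long-range bonds, or a graph with no symmetry or expansion at all. Independence
of the geometry is known for spatially coupled chains \cite{GMU,BDMKLZ}. For
spin glasses with Gaussian couplings, related comparisons between graphs of
large degree and the complete graph have recently been obtained
\cite{EA1,EA2}.

Our result is one non-asymptotic estimate that holds for all hosts and all
densities simultaneously. It removes both scaling hypotheses of \cite{BCM},
together with the restrictions to two groups and to the complete host. The main
case is that of a sparse graph inside an arbitrary host. There the Gaussian
approximation fails, the remainder of the classical interpolation has no sign,
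and the order parameter consists of one probability measure for each node.

We use the adaptive interpolation method of Barbier and Macris \cite{BM}, but
we drive the path by the average of the order parameters of \emph{two}
systems. The leading terms of their sum rules then coincide. A secant velocity
of this kind, between one system and a trial path, is used for spin glasses in
\cite{CCM}. The main work is to bound the remainders uniformly in the host. For
this we combine pinning \cite{Mon,CKPZ} with a covering argument in the spirit
of \cite{BaM}. The comparison reduces the problem to a mean-field model, which
we evaluate in full because the results quoted above do not cover it. That
step uses the cavity scheme of \cite{ASS} as in \cite{CKPZ,DM2}, a monotone
iteration familiar from threshold saturation \cite{KYMP}, and a
sup-convolution from the theory of viscosity solutions \cite{CIL}.

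\section{Setting and results: block models on a host}

Fix $k\ge2$. Let $\cS$ be the simplex of probability vectors on $[k]$, with
vertices $e_1,\dots,e_k$. We write $\|\cdot\|$ for the $\ell^1$ norm. Constants
$C$ depend only on $k$, unless a subscript shows otherwise.

A \emph{block model} on $n$ nodes is given by priors $\pi_i\in\cS$, symmetric
host weights $w_{ij}\in[0,1]$ with $w_{ii}=0$, and channels
$P_{ij}(o|a,b)=P_{ji}(o|b,a)$ from $[k]^2$ to finite sets. The labels
$X_i\sim\pi_i$ are independent. Each pair $\{i,j\}$ is inspected independently
with probability $w_{ij}$. If it is inspected, one observes
$G_{ij}\sim P_{ij}(\cdot|X_i,X_j)$, and otherwise $G_{ij}=*$. The observations
are independent given $X$. For the SBM on a host graph, $w$ is the adjacency
matrix of the host and $P_{ij}(\cdot|a,b)$ is Bernoulli with a mean $M_{ab}$.

For a channel $P$, let $P^+(o)$, $P^-(o)$ and $\bar P(o)$ be the maximum,
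minimum and average of $P(o|a,b)$ over $(a,b)$. Outputs with $P^+(o)=0$ are
discarded. Write $pP$ for the output law when the input has law $p$, and set
\[
 s(P)=\sum_o\frac{(P^+(o)-P^-(o))^2}{P^+(o)},\qquad
 K(p)=\KL(pP\,\|\,\bar P)\in[0,2\ln k].
\]
The function $K$ is continuous and convex, and $K_{ij}$ denotes the one
associated with $P_{ij}$. For $\Lambda\ge1$ and $0<\kappa\le1$, consider the
condition
\begin{equation}\tag{H}\label{H}
 \sum_j w_{ij}s(P_{ij})\le\Lambda\quad\text{for all }i,\qquad
 w_{ij}s(P_{ij})\le\kappa\quad\text{for all }i,j .
\end{equation}
Small $\kappa$ means that no single pair carries much information.

We now define the formula. A \emph{profile} is a family $\mu=(\mu_i)_{i\le n}$
of probability measures on $\cS$. Profiles form a weakly compact convex set
$\cM$. Let $\mu^\circ_i=\sum_a\pi_i(a)\delta_{e_a}$, and introduce the
symmetric bilinear form
\[
 \cE(\mu,\rho)=\sum_{i,j}w_{ij}\iint K_{ij}(x\otimes y)\,\mu_i(dx)\rho_j(dy).
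\]
Given finite measures $\eta=(\eta_j)$ on $\cS$, define the \emph{decoupled
observation} $Y_i^\eta$ of $X_i$ as follows. For each $j$ it contains a Poisson
process of points $y\in\cS$ with intensity $w_{ij}\eta_j$, and each point is
marked by an independent output of law $(e_{X_i}\otimes y)P_{ij}$. Let
$T(\mu)_i$ be the law of the posterior vector
$\mathbb P(X_i=\cdot\,|Y_i^\mu)$, and put
\begin{equation}\label{Psi}
 \Psi(\mu)=\sum_i I(X_i;Y_i^\mu)+\frac12\cE(\mu^\circ-\mu,\mu^\circ-\mu),
 \qquad \Psi^*=\min_{\mu\in\cM:\ T(\mu)=\mu}\Psi(\mu).
\end{equation}
The minimum exists by Lemma \ref{lem:iter}.

\begin{theorem}[General hosts]\label{thm:gen}
Every block model satisfying \eqref{H} obeys
\[
 \frac1n\big|I(X;G)-\Psi^*\big|\le C\Lambda^2\kappa^{1/17}.
\]
\end{theorem}

Definition \eqref{Psi} makes sense for any symmetric nonnegative weights, with
diagonal entries allowed. We call such data $(\pi_i,w_{ij},P_{ij})$ a
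\emph{template}. Let $\cI(D,\pi,P)$ be the value of $\Psi^*$ for the template
with one node, prior $\pi$, channel $P$ and $w_{11}=D$. It involves only one
label and one measure on $\cS$.

\begin{theorem}[Regular hosts]\label{thm:reg}
Suppose that all priors equal a vector $\pi$ of full support, all channels
equal $P$, and $\sum_jw_{ij}=D\ge1$ for every $i$. Then, with no condition on
$P$,
\[
 \Big|\frac1nI(X;G)-\cI(D,\pi,P)\Big|\le C_\pi D^{-1/90}.
\]
If \eqref{H} holds, the left side is also at most $C\Lambda^2\kappa^{1/17}$.
\end{theorem}

At bounded degree the formula takes the following form. Let $A$ be a symmetric
nonnegative $k\times k$ matrix, and let $\mu$ be a probability measure on $\cS$
with mean $\pi$. Given $X_1\sim\pi$, let $\Pi$ be a Poisson process with
intensity $(Ay)_{X_1}\mu(dy)$. Let $T_A(\mu)$ be the law of
$\mathbb P(X_1=\cdot\,|\Pi)$. With $\phi(z)=z\ln z$, set
\[
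 \Psi_A(\mu)=I(X_1;\Pi)+\frac12\iint\phi(x^{\mathsf T}Ay)\,
 (\mu^\circ-\mu)(dx)\,(\mu^\circ-\mu)(dy).
\]

\begin{corollary}[Sparse graphs in any geometry]\label{cor:sparse}
Let $W$ be a symmetric stochastic matrix with zero diagonal and largest entry
$\omega$, where $\omega\max_{a,b}A_{ab}\le1$. Draw i.i.d.\ labels from $\pi$,
and join $i$ and $j$ with probability $W_{ij}A_{X_iX_j}$. The resulting graph
$G$ satisfies
\[
 \Big|\frac1nI(X;G)-\min_{\mu=T_A(\mu)}\Psi_A(\mu)\Big|\le C_A\,\omega^{1/17}.
\]
\end{corollary}

\emph{Remark 1.} The formula can fail when single pairs are informative. If the
host is a perfect matching and $G_{ij}=(X_i,X_j)$, then $I(X;G)/n=H(\pi)$,
whereas $\Psi^*/n=(1-e^{-1})H(\pi)$.

\emph{Remark 2.} The restriction to fixed points matters. An unrestricted
optimization is shown in \cite{DM2} to be invalid in a bipartite example.

\emph{Remark 3.} The exponents $1/17$ and $1/90$ are not optimized, and we do
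not expect them to be sharp.

\medskip
We compare these statements with the theorem of \cite{BCM}. There $k=2$,
$\pi=(r,1-r)$ with $r\le1/2$, and the host is complete. The edge probabilities
are $\bar p_n+\Delta_nxx'$, where $x,x'$ are the centred labels scaled to unit
variance. The theorem gives the limit of $I(X;G)/n$ under two assumptions:
\[
 n\bar p_n(1-\bar p_n)^3\to\infty,\qquad
 \lambda_n:=\frac{n\Delta_n^2}{\bar p_n(1-\bar p_n)}\to\lambda<\infty .
\]
Theorem \ref{thm:reg} with $D=n-1$ needs neither. Since
$s(P)\le\lambda_n/(r^2n)$, its error is $O(n^{-1/17})$ whenever $\lambda_n$ is
bounded, uniformly in $\bar p_n$. When both assumptions hold, the two theorems
together show that $\cI$ converges to the scalar replica formula of \cite{BCM}.
That formula therefore holds on all regular hosts, with $D+1$ in place of $n$
in the assumptions.

\medskip
The proofs compare different realizations of a template. A \emph{lift} of a
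template is a finite set $V$, divided into fibres $V_1,\dots,V_n$ of a common
size $N$, with symmetric rates $w_{uv}\ge0$ and $w_{uu}=0$, such that:
\begin{itemize}
\item $\sum_{v\in V_j}w_{uv}=w_{ij}$ for all $i,j$ and all $u\in V_i$;
\item the permutations of $V$ that preserve the rates and every fibre act
transitively on each fibre.
\end{itemize}
Nodes and pairs inherit their priors and channels from the template. Each pair
$\{u,v\}$ is observed a Poisson$(w_{uv})$ number of times. Let $\iota(V)$ be
the mutual information between labels and observations, divided by $N$. We say
that $V$ satisfies \eqref{H} if its rates and channels do.

A block model has a \emph{trivial lift}, with $N=1$. Every template has
\emph{complete lifts} $V^N$, $N\ge2$, with rates $w_{ij}/N$ between different
fibres and $w_{ii}/(N-1)$ inside a fibre.

\begin{proposition}[Comparison]\label{prop:comp}
If two lifts $V,V'$ of a template satisfy \eqref{H}, then
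\[
 |\iota(V)-\iota(V')|\le C\Lambda^2\kappa^{1/17}n .
\]
If the template is a block model satisfying \eqref{H}, the same bound holds for
$|I(X;G)-\iota(V)|$. Both statements remain true if, in all systems, a fixed
function $\zeta$ of every label is also observed.
\end{proposition}

\begin{proposition}[Upper bound]\label{prop:up}
For every template, $\limsup_{N}\iota(V^N)\le\Psi^*$.
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:low}
For every template, $\liminf_{N}\iota(V^N)\ge\Psi^*$.
\end{proposition}

Lifts inherit \eqref{H} from their template, because $w_{uv}\le w_{ij}$. So
Theorem \ref{thm:gen} follows by taking $V=V^N$ and letting $N\to\infty$.
Theorem \ref{thm:reg} and Corollary \ref{cor:sparse} are deduced in
Section~\ref{sec:reg}.

We will often smooth the channels. Call $P$ \emph{$\ell$-bounded}, for
$\ell\ge1$, if $P^+\le e^\ell P^-$. Let $J_P(p)$ be the mutual information
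across $P$ when the input has law $p$, and call $J_P$ the \emph{information
function} of $P$. By the chain rule, replacing one observation through $P$ by
an observation of the same pair through $P'$ changes the total mutual
information by at most $\sup|J_P-J_{P'}|$. This is the usual Lindeberg
replacement, as in \cite{DAM,RMV}. The next lemma is proved in
Appendix~\ref{app:chan}.

\begin{lemma}[Channel estimates]\label{lem:chan}
Write $s=s(P)$.
\begin{enumerate}
\item[(a)] If $P$ is $\ell$-bounded and $\xi=\ln(P^+/P^-)$, then
\[
 \sum_oP^+(o)\xi(o)^2\le4\ell^2s,\qquad \KL(pP\|p'P)\le2\ell s,\qquad
 |K(p)-K(p')|\le\ell s\|p-p'\| .
\]
\item[(b)] For $0<\gamma\le1$, the channel $P^\gamma=(1-\gamma)P+\gamma\bar P$
is $\ell$-bounded with $\ell=\ln(k^2/\gamma)$. Moreover $s(P^\gamma)\le s$ and
$|J_{P^\gamma}-J_P|\le4\gamma\ell s$.
\item[(c)] If $P$ is $\ell$-bounded and $w\le1$, the information functions of
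Bernoulli$(w)$ many and of Poisson$(w)$ many uses of $P$ differ by at most
$C(\ell ws)^{3/2}$.
\end{enumerate}
\end{lemma}

\section{Adaptive path interpolation}

Fix a lift. For $t\in[0,1]$, $\eta\in(1-t)\cM$ and $\epsilon\ge0$, the data
$\cY$ of the \emph{interpolating model} have three parts, independent given the
labels:
\begin{itemize}
\item Poisson$(tw_{uv})$ many observations of each pair $\{u,v\}$;
\item a decoupled observation of $X_u$, of type $Y_i^\eta$, for each
$u\in V_i$;
\item a \emph{revelation at rate $\epsilon$}, which discloses each label
independently with probability $1-e^{-\epsilon}$.
\end{itemize}
The values $\zeta(X_u)$ are added when we prove the last sentence of
Proposition \ref{prop:comp}, and only then. The partition function and the
free energy are
\[
 \cZ=\sum_x\prod_u\pi_u(x_u)\prod_{\text{outputs }o}
 \frac{\mathbb P(o\,|\,x)}{\bar P(o)},\qquad
 f(t,\eta,\epsilon)=\frac1N\E\ln\cZ .
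\]
The sum runs over the labellings that agree with the disclosed labels, and
with the values of $\zeta$ if these are given. Each $\bar P$ refers to the
channel of the output in question. Bayes' rule gives
\begin{equation}\label{MI}
 \iota(V)=\tfrac12\cE(\mu^\circ,\mu^\circ)-f(1,0,0).
\end{equation}

Let $p_u$ and $p_{uv}$ be the posterior laws of $X_u$ and $(X_u,X_v)$. The law
$\nu_u$ of $p_u$ depends only on the fibre of $u$. It thus defines a profile
$\nu=\nu(t,\eta,\epsilon)$, which plays the role of the mean overlap. At $t=0$
the nodes decouple, so
\[
 \psi(\eta,\epsilon):=f(0,\eta,\epsilon),\qquad
 T(\eta,\epsilon):=\nu(0,\eta,\epsilon)
\]
do not depend on the lift. Put $h(\nu)=\sum_i\int H(x)\,\nu_i(dx)\in[0,n\ln k]$
and
\[
 \cR=\frac1{2N}\sum_{u,v}w_{uv}\Big(\E K_{uv}(p_{uv})
 -\iint K_{uv}(x\otimes y)\,\nu_u(dx)\nu_v(dy)\Big).
\]
We write $\eta\preceq\eta'$ if $\int\varphi\,d\eta_i\le\int\varphi\,d\eta_i'$
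for every $i$ and every continuous convex $\varphi$. The next two lemmas are
proved in Section \ref{sec:sum}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For a fixed lift, $\nu$ is Lipschitz in $(t,\eta,\epsilon)$ when
measures carry the total variation norm, and
\[
 df=\big(\tfrac12\cE(\nu,\nu)+\cR\big)dt+\cE(\nu,d\eta)-h(\nu)\,d\epsilon .
\]
\item[(b)] If $\eta\preceq\eta'$ and $\epsilon\le\epsilon'$, the data at
$(t,\eta,\epsilon)$ can be simulated from the data at $(t,\eta',\epsilon')$.
Whenever one set of data can be simulated from another, its profile is the
smaller one for $\preceq$.
\item[(c)] If $\mu\preceq\mu'$ and $\rho\preceq\rho'$, then
$\cE(\mu'-\mu,\rho'-\rho)\ge0$.
\item[(d)] The maps $\psi$ and $T$ are weakly continuous on
$\cM\times[0,\infty)$. For the channels $P_{ij}^\gamma$ they are also
continuous in $\gamma\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Adaptive path]\label{lem:path}
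Let $\rho(t,\eta,\epsilon)$ be either a constant profile or the profile of a
second lift. Given $t_0\in[0,1]$ and $\eta_0\in(1-t_0)\cM$, the equation
\begin{equation}\label{ode}
 \eta^\epsilon(t)=\eta_0+\frac12\int_t^{t_0}
 (\nu+\rho)(t',\eta^\epsilon(t'),\epsilon)\,dt',\qquad 0\le t\le t_0,
\end{equation}
has a solution $\eta^\epsilon(t)\in(1-t)\cM$ that is continuous and
nondecreasing in $\epsilon\ge0$.
\end{lemma}

Along this path, Lemma \ref{lem:basic}(a) gives
$df/dt=\frac12\cE(\nu,\nu)+\cR-\frac12\cE(\nu,\nu+\rho)$. Integrating, we
obtain for $t_1\le t_0$ the \emph{sum rule}
\begin{equation}\label{sum}
 f(t_0,\eta_0,\epsilon)=f(t_1,\eta^\epsilon(t_1),\epsilon)
 -\frac12\int_{t_1}^{t_0}\cE(\nu,\rho)\,dt+\int_{t_1}^{t_0}\cR\,dt .
\end{equation}
The remainder is controlled by the following estimate, proved in Section
\ref{sec:conc}. Its constant does not depend on the lift.

\begin{lemma}[Concentration]\label{lem:conc}
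Suppose that the lift satisfies \eqref{H} and that its channels are
$\ell$-bounded. Fix $t$, and let $\eta^\epsilon\in(1-t)\cM$ be continuous and
nondecreasing in $\epsilon\ge0$. With $\delta=\kappa^{1/16}$,
\[
 \frac1\delta\int_0^\delta|\cR(t,\eta^\epsilon,\epsilon)|\,d\epsilon
 \le C(\ell\Lambda)^2\delta\,n .
\]
\end{lemma}

\subsection{Comparison of two lifts: proof of Proposition \ref{prop:comp}}

Replace every channel $P$ by $P^\kappa$, and let $\ell=\ln(k^2/\kappa)$. By
Lemma \ref{lem:chan}(b), this preserves \eqref{H} and changes $\iota(V)$,
$\iota(V')$ and $I(X;G)$ by at most $C\kappa\ell\Lambda n$.

Take $t_0=1$, $\eta_0=0$, $t_1=0$, and let $\rho=\nu'$ be the profile of $V'$.
Equation \eqref{ode} is symmetric in the two lifts. Hence \eqref{sum} holds for
both along the same path. The two boundary terms equal
$\psi(\eta^\epsilon(0),\epsilon)$, and both sum rules contain the same integral
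of $\cE(\nu,\nu')$. Subtracting,
\[
 f(1,0,\epsilon)-f'(1,0,\epsilon)=\int_0^1(\cR-\cR')\,dt .
\]
Average over $\epsilon\in[0,\delta]$. Lemma \ref{lem:conc}, the bound
$|\partial_\epsilon f|\le n\ln k$ and \eqref{MI} give
\[
 |\iota(V)-\iota(V')|\le C\ell^2\Lambda^2\kappa^{1/16}n
 \le C\Lambda^2\kappa^{1/17}n .
\]
For a block model, take $V'$ to be the trivial lift. Lemma \ref{lem:chan}(c)
gives $|I(X;G)-\iota(V')|\le C\ell^{3/2}\kappa^{1/2}\Lambda n$, and the second
statement follows. All the lemmas used here allow the side information $\zeta$.
\qed

\subsection{The upper bound: proof of Proposition \ref{prop:up}}

The template is now fixed. Define
\[
 \Phi(\mu;t,\eta,\epsilon)=\psi(\eta+t\mu,\epsilon)-\frac t2\cE(\mu,\mu),\qquad
 \Phi^*(t,\eta,\epsilon)=\max_{\mu=T(\eta+t\mu,\epsilon)}
 \Phi(\mu;t,\eta,\epsilon).
\]
Since $\sum_iI(X_i;Y_i^\mu)=\cE(\mu^\circ,\mu)-\psi(\mu,0)$, we have
\begin{equation}\label{PsiPhi}
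 \Psi(\mu)=\tfrac12\cE(\mu^\circ,\mu^\circ)-\Phi(\mu;1,0,0).
\end{equation}

\begin{lemma}\label{lem:iter}
The maximum defining $\Phi^*$ exists and is upper semicontinuous in
$\epsilon$. If $\mu\preceq T(\eta+t\mu,\epsilon)$ or
$\mu\succeq T(\eta+t\mu,\epsilon)$, then
$\Phi(\mu;t,\eta,\epsilon)\le\Phi^*(t,\eta,\epsilon)$.
\end{lemma}

\begin{proof}
The map $\widetilde T\mu=T(\eta+t\mu,\epsilon)$ is continuous and
nondecreasing. Suppose that $\mu\preceq\mu':=\widetilde T\mu$, and let
$\mu_z=(1-z)\mu+z\mu'$ for $z\in[0,1]$. Then
$\widetilde T\mu_z\succeq\mu'\succeq\mu_z$. By Lemma \ref{lem:basic}(a),(c),
\[
 \frac d{dz}\Phi(\mu_z)=t\,\cE(\widetilde T\mu_z-\mu_z,\mu'-\mu)\ge0 .
\]
If $\mu\succeq\mu'$, both arguments of $\cE$ change sign and the conclusion is
the same. So the iterates of $\mu$ are monotone and $\Phi$ does not decrease
along them. They converge weakly, since differences of convex functions are
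dense in $C(\cS)$, and their limit is a fixed point. This proves the
inequality. Starting from $\mu^\circ\succeq\widetilde T\mu^\circ$ shows that
fixed points exist. The other assertions follow from continuity and the
compactness of $\cM$.
\end{proof}

Fix $\epsilon_0>0$, let $Q(\epsilon)=n(\ln k)(\epsilon-\epsilon_0)^2/\epsilon_0$,
and define
\[
 g(t,\eta)=\max_{\epsilon\ge0}\{\Phi^*(t,\eta,\epsilon)-Q(\epsilon)\}.
\]
The maximum is attained, because $\Phi^*$ is upper semicontinuous and bounded
above. Since $\psi$ is nonincreasing in $\epsilon$,
\begin{equation}\label{ends}
 g(0,\eta)\le\psi(\eta,0),\qquad g(1,0)\ge\Phi^*(1,0,0)-\epsilon_0n\ln k .
\end{equation}

\begin{lemma}\label{lem:step}
There is a constant $C_1$, depending only on the template and $\epsilon_0$,
with the following property. For every $(t,\eta)$ there is $\rho\in\cM$ such
that, for all $\beta\in\cM$ and $0\le\tau\le t$,
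\[
 g(t-\tau,\eta+\tau\beta)\ge g(t,\eta)+\tau\cE(\rho,\beta-\tfrac12\rho)-C_1\tau^2 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ attain $g(t,\eta)$, and let $\rho$ be a fixed point attaining
$\Phi^*(t,\eta,\epsilon)$. We first show that
\begin{equation}\label{foc}
 h(\rho)+Q'(\epsilon)\le0 .
\end{equation}
If $\epsilon=0$, this holds because $Q'(0)=-2n\ln k$. Otherwise, for
$0<z<\epsilon$ we have $T(\eta+t\rho,\epsilon-z)\preceq\rho$. Lemmas
\ref{lem:iter} and \ref{lem:basic}(a) then give
\[
 \Phi^*(t,\eta,\epsilon-z)\ge\Phi(\rho;t,\eta,\epsilon-z)
 =\Phi^*(t,\eta,\epsilon)+zh(\rho)+O(z^2).
\]
The maximality of $\epsilon$ yields \eqref{foc} as $z\to0$.

Let $\bar w=\max_i\sum_jw_{ij}$ and $\epsilon'=\epsilon+\bar w\tau$. The
observation $Y_i^{\tau\rho}$ is empty with probability at least
$e^{-\bar w\tau}$, whatever the label. It can therefore be simulated from a
revelation at rate $\bar w\tau$. Consequently
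\[
 T(\eta+\tau\beta+(t-\tau)\rho,\epsilon')\succeq T(\eta+t\rho,\epsilon)=\rho .
\]
Apply Lemma \ref{lem:iter}, and expand $\psi$ around $(\eta+t\rho,\epsilon)$
using Lemma \ref{lem:basic}(a):
\begin{align*}
 g(t-\tau,\eta+\tau\beta)
 &\ge\psi\big(\eta+t\rho+\tau(\beta-\rho),\epsilon'\big)
   -\tfrac{t-\tau}2\cE(\rho,\rho)-Q(\epsilon')\\
 &=g(t,\eta)+\tau\cE(\rho,\beta-\tfrac12\rho)
   -\bar w\tau\big(h(\rho)+Q'(\epsilon)\big)+O(\tau^2).
\end{align*}
The error is uniform because $T$ is Lipschitz in total variation. Now use
\eqref{foc}.
\end{proof}

Assume first that the channels are $\ell$-bounded. Let $f_N(t,\eta)$ be the
free energy of $V^N$ at $\epsilon=0$, and let $1/\tau$ be an integer. Given
$(t,\eta)$ with $t\ge\tau$, take $\rho$ from Lemma \ref{lem:step}. Run
\eqref{ode} from $(t,\eta)$ down to time $t-\tau$ with this constant $\rho$.

The lift $V^N$ satisfies \eqref{H} with a fixed $\Lambda$ and $\kappa=O(1/N)$.
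By Lemma \ref{lem:conc}, there is $\epsilon=o_N(1)$ for which the integral of
$|\cR|$ along the path is $o_N(1)$, uniformly in $(t,\eta,\rho)$. Write the
endpoint of that path as $\eta+\tau\beta$, with $\beta\in\cM$. Then
$\frac12\int\nu\,dt=\tau(\beta-\frac12\rho)$, and \eqref{sum} becomes
\[
 f_N(t,\eta)=f_N(t-\tau,\eta+\tau\beta)-\tau\cE(\rho,\beta-\tfrac12\rho)+o_N(1).
\]
Together with Lemma \ref{lem:step}, this gives
\[
 (f_N-g)(t,\eta)\ge(f_N-g)(t-\tau,\eta+\tau\beta)-C_1\tau^2-o_N(1).
\]
Iterate $1/\tau$ times from $(1,0)$ and use \eqref{ends}. Letting
$N\to\infty$, then $\tau\to0$, then $\epsilon_0\to0$, we get
$\liminf f_N(1,0)\ge\Phi^*(1,0,0)$. By \eqref{MI} and \eqref{PsiPhi}, this is
the desired bound.

For general channels, let $\mu$ attain $\Psi^*$, and mark with a superscript
$\gamma$ the objects built from $P_{ij}^\gamma$. An output of $P^\gamma$ can be
simulated from one of $P$, so $T^\gamma(\mu)\preceq T(\mu)=\mu$. The bounded
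case and Lemma \ref{lem:iter} give
$\limsup\iota^\gamma(V^N)\le\Psi^\gamma(\mu)$. As $\gamma\to0$, the right side
tends to $\Psi(\mu)$ by Lemma \ref{lem:basic}(d). Also
$\iota^\gamma(V^N)\to\iota(V^N)$ uniformly in $N$, by Lemma \ref{lem:chan}(b).
\qed

\subsection{The lower bound: proof of Proposition \ref{prop:low}}

Take $t=1$ and $\eta=0$, and let $\epsilon$ be uniform on $[0,\epsilon_0]$ and
known to the observer. Let $F_N=\E\ln\cZ$ for the lift $V^N$. The \emph{cavity
system} is obtained from $V^{N+1}$ by deleting one node from each fibre. Denote
its data by $\cY$. Let $\hat\nu_i$ be the empirical law of its posterior
marginals on the $i$th fibre.

For any set $U$ of cavity nodes,
$-\partial_\epsilon H(X_U|\cY)=\sum_vI(X_U;X_v|\cY)$. Hence, after averaging
over $\epsilon$,
\[
 \sum_vI(X_U;X_v|\cY)\le|U|\ln k/\epsilon_0 .
\]
With the chain rule, data processing and Pinsker's inequality, this has two
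consequences.
\begin{enumerate}
\item[(i)] Choose a bounded number of nodes independently and uniformly from
prescribed fibres. Their joint posterior differs from the product of their
marginals by $o_N(1)$ in mean.
\item[(ii)] Add observations that depend on only a bounded number of cavity
labels. The new marginals $p'_v$ satisfy
$N^{-1}\sum_v\E\|p'_v-p_v\|^2=O(1/N)$.
\end{enumerate}

We recover $V^N$ from the cavity system by adding observations at uniformly
chosen pairs. Their numbers are Poisson, with mean $w_{ij}N/(N+1)$ between
fibres $i<j$ and mean $w_{ii}/2$ inside fibre $i$. We recover $V^{N+1}$ by
restoring the deleted nodes. The restored node of type $i$ is observed together
with a Poisson$(w_{ij}+o_N(1))$ number of uniform cavity nodes of type $j$. The
mean number of observations between restored nodes is $O(1/N)$.

Condition on $\cY$, on $\epsilon$ and on the locations of the new
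observations. The mean increment of $\ln\cZ$ is then a continuous function of
the joint posterior of their cavity endpoints. It is bounded by a constant
times one plus their number. We may thus truncate the Poisson numbers, and use
(i) to replace the joint posterior by a product. The factors of that product
are independent samples from the measures $\hat\nu_j$. The two increments are
therefore $\frac12\E\,\cE(\hat\nu,\hat\nu)+o_N(1)$ and
$\E\,\psi(\hat\nu,\epsilon)+o_N(1)$, so
\begin{equation}\label{ass}
 F_{N+1}-F_N=\E\,\Phi(\hat\nu;1,0,\epsilon)+o_N(1).
\end{equation}
Let $p^{\rm new}_i$ be the marginal of the restored node of type $i$. The same
argument shows that, for continuous $\varphi$,
\[
 \E[\varphi(p_i^{\rm new})|\cY,\epsilon]-\int\varphi\,dT(\hat\nu,\epsilon)_i
 \longrightarrow0\quad\text{in }L^1 .
\]

Let $\hat\nu'$ be the empirical profile of $V^{N+1}$, and consider the
continuous function
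$\chi(\mu,\epsilon)=\int\varphi\,d(\mu_i-T(\mu,\epsilon)_i)$. By symmetry
within the fibre,
\[
 \E\Big[\chi(\hat\nu',\epsilon)\Big(\int\varphi\,d\hat\nu'_i
 -\varphi(p_i^{\rm new})\Big)\Big]=0 .
\]
By (ii), replacing $\hat\nu'$ with $\hat\nu$ costs $o_N(1)$. Conditioning on
$(\cY,\epsilon)$ then gives $\E\chi(\hat\nu,\epsilon)^2\to0$. Thus every
limiting law of $(\hat\nu,\epsilon)$ is carried by the set
$\{\mu=T(\mu,\epsilon)\}$. Summing \eqref{ass} and removing the revelation,
\[
 \limsup_N f_N(1,0)\le\sup_{\epsilon\le\epsilon_0}\Phi^*(1,0,\epsilon)
 +\epsilon_0n\ln k .
\]
Let $\epsilon_0\to0$, and use upper semicontinuity, \eqref{MI} and
\eqref{PsiPhi}. \qed

\section{The sum rule: proofs of Lemmas \ref{lem:basic} and \ref{lem:path}}
\label{sec:sum}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The locations of all observations, including the points $y$ and the
disclosures, form a finite Poisson process independent of the labels. Its law
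is Lipschitz in total variation as a function of $(t,\eta,\epsilon)$. The
posterior is a function of the data that does not involve these parameters. So
$\nu$ is Lipschitz.

The derivative of a Poisson expectation with respect to the intensity is the
mean effect of adding one point. Given $\cY$, a new output on $\{u,v\}$ has law
$p_{uv}P_{uv}$, and it multiplies $\cZ$ by
$(p_{uv}P_{uv})(o)/\bar P_{uv}(o)$. The mean increment of $\ln\cZ$ is therefore
$K_{uv}(p_{uv})$. For a new point $y$ of type $j$ at $u\in V_i$, it is
$K_{ij}(p_u\otimes y)$. For a disclosure of $X_u$, it is $-H(p_u)$. Summing
these increments against the intensities gives the formula for $df$.

(b) Strassen's theorem \cite{Str} states that two probability measures in
convex order have a coupling $(y,y')$ with $\E[y'|y]=y$. Apply it to the
normalizations of $\eta_j\preceq\eta_j'$. Given a marked point $(y',o)$, sample
$y$ given $y'$ and keep only $(y,o)$. The law of $o$ is linear in $y'$, so this
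simulates $Y_i^\eta$ from $Y_i^{\eta'}$. Revelations are simulated by thinning.
The posterior given simulated data is a conditional expectation of the original
posterior. The last assertion thus follows from Jensen's inequality.

(c) By continuity we may assume that the matrices $P_o=(P(o|a,b))_{a,b}$ have
positive entries. The second derivative of $x\mapsto K(x\otimes y)$ in a
direction $z$ is
\[
 \sum_o\frac{(z^{\mathsf T}P_oy)^2}{x^{\mathsf T}P_oy},
\]
which is convex in $y$. Hence
$x\mapsto\int K_{ij}(x\otimes y)(\rho_j'-\rho_j)(dy)$ is convex. Its integral
against $\mu_i'-\mu_i$ is nonnegative.

(d) At $t=0$, consider one node and fix its numbers of points and its outputs.
Let $z_a$ be the term of its partition function with label $a$, and let $z$ be
the sum of $z_a$ over the labels allowed by the disclosed information. The
probability of these outputs and this information is $z\prod\bar P(o)$.
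Therefore $\psi$ and $\int\varphi\,dT_i$ are series of integrals of $z\ln z$
and $z\varphi((z_a/z)_a)$ against products of the measures $\eta_j$. These
integrands, extended by zero at $z=0$, are continuous in the points and in
$\gamma$. The Poisson weights make the series converge uniformly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
By Lemma \ref{lem:basic}(a), the integrand in \eqref{ode} is Lipschitz. Picard
iteration, started from $\eta_0+(t_0-t)\mu^\circ$, converges in total variation
to a solution that is continuous in $\epsilon$. By Lemma \ref{lem:basic}(b) and
induction, every iterate is nondecreasing in $\epsilon$. So is the limit.
\end{proof}

\section{Concentration on an arbitrary host: proof of Lemma \ref{lem:conc}}
\label{sec:conc}

Put $L=\ell\Lambda$ and $c_{uv}=w_{uv}s(P_{uv})$, and write $\mathrm{Av}$ for
the average over $\epsilon\in[0,\delta]$. Lemma \ref{lem:chan}(a) gives
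$|\cR|\le Ln$, so we may assume that $L\delta\le1/(8k^2)$. Split
$2N\cR=\cR_1+\cR_2$, where
\begin{align*}
 \cR_1&=\sum_{u,v}w_{uv}\E\big[K_{uv}(p_{uv})-K_{uv}(p_u\otimes p_v)\big],\\
 \cR_2&=\sum_{u,v}w_{uv}\E\Big[K_{uv}(p_u\otimes p_v)
 -\int K_{uv}(x\otimes p_v)\,\nu_u(dx)\Big].
\end{align*}
Since $|V|=nN$, it suffices to bound $\mathrm{Av}|\cR_1|$ and
$\mathrm{Av}|\cR_2|$ by $CL^2\delta|V|$.

\subsection{Stability under revelation}

Let $\cY_\epsilon$ be the data at $(t,\eta^\epsilon,\epsilon)$, and let
$S(\epsilon)=\sum_uH(X_u|\cY_\epsilon)\in[0,|V|\ln k]$. Add a fresh revelation
at rate $\alpha$. Call the new marginals $p_u^\alpha$, and let
$\Theta_\alpha(\epsilon)$ be the decrease in the sum of the conditional
entropies. As $\eta^\epsilon$ is nondecreasing, the enlarged data can be
simulated from $\cY_{\epsilon+\alpha}$. Therefore
\[
 0\le\Theta_\alpha(\epsilon)\le S(\epsilon)-S(\epsilon+\alpha),\qquad
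 \mathrm{Av}\,\Theta_\alpha\le\alpha|V|\ln k/\delta .
\]
Pinsker's inequality gives $\sum_u\E\|p_u^\alpha-p_u\|^2\le2\Theta_\alpha$.
Moreover $\Theta_\alpha/\alpha\to\sum_{u,v}I(X_u;X_v|\cY_\epsilon)$ as
$\alpha\to0$. By Cauchy--Schwarz and Fatou's lemma respectively,
\begin{equation}\label{stab}
 \mathrm{Av}\sum_u\E\|p_u^\alpha-p_u\|\le C|V|\sqrt{\alpha/\delta},\qquad
 \mathrm{Av}\sum_{u,v}I(X_u;X_v|\cY_\epsilon)\le\frac{|V|\ln k}\delta .
\end{equation}

\subsection{Thermal fluctuations}

Lemma \ref{lem:chan}(a), Pinsker's inequality and \eqref{H} give
\[
 |\cR_1|\le\ell\sum_{u,v}c_{uv}\sqrt{2I(X_u;X_v|\cY_\epsilon)}
 \le\ell\sqrt{\Lambda|V|}\,
 \Big(2\kappa\sum_{u,v}I(X_u;X_v|\cY_\epsilon)\Big)^{1/2}.
\]
By \eqref{stab},
$\mathrm{Av}|\cR_1|\le CL|V|\sqrt{\kappa/\delta}\le CL\delta|V|$.

\subsection{Quenched fluctuations}

We divide the second endpoints $v$ into classes small enough to permit a union
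bound over all values of their marginals. Set
\[
 m=\lceil\delta^{-15}\rceil,\qquad \theta=\delta^6,\qquad
 \alpha=2k\sqrt{2L\theta}.
\]

\emph{Step 1: a partition.} Assign the nodes independently and uniformly to $m$
classes. For a class $B$, the sum $c_u(B)=\sum_{v\in B}c_{uv}$ has mean at most
$\Lambda/m$ and variance at most $\kappa\Lambda/m$. When $c_u(B)>2\Lambda/m$,
we have $c_u(B)\le(2m/\Lambda)(c_u(B)-\E c_u(B))^2$. So we can fix a partition
for which
\begin{equation}\label{part}
 \sum_B\sum_{u\notin U_B}c_u(B)\le2m\kappa|V|,\qquad
 U_B:=\{u:c_u(B)\le2\Lambda/m\}.
\end{equation}
For a nonempty class $B$ and a deterministic $y\in\cS^B$, define
\[
 \Xi_y(p)=m\sum_{u\in U_B}\sum_{v\in B}w_{uv}K_{uv}(p_u\otimes y_v).
\]
This function is convex in $p=(p_u)$. By Lemma \ref{lem:chan}(a),
\begin{equation}\label{lip}
 |\Xi_y(p)-\Xi_{y'}(p')|\le
 2L\Big(\sum_u\|p_u-p_u'\|+|V|\max_v\|y_v-y_v'\|\Big).
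\end{equation}
The pairs in $U_B\times B$ contribute to $\cR_2$ the mean of
$(\Xi_y(p)-\E\Xi_y(p))/m$, evaluated at $y=(p_v)_{v\in B}$. The other pairs
contribute at most $4\ell m\kappa|V|\le8L\delta|V|$ in total, by \eqref{part}.

Let $\mathcal N_B$ be a product of $\delta$-nets of $\cS$, with
$\ln(2|\mathcal N_B|)\le C|B|\ln(1/\delta)$. Using \eqref{lip},
\begin{equation}\label{R2}
 |\cR_2|\le CL\delta|V|
 +\frac1m\sum_B\E\max_{y\in\mathcal N_B}|\Xi_y(p)-\E\Xi_y(p)| .
\end{equation}

\emph{Step 2: $\Xi_y$ as an increment of free energy.} Fix $B$ and $y$. For
$u\in U_B$ and $v\in B$, add Poisson$(\theta mw_{uv})$ many outputs of law
$(e_{X_u}\otimes y_v)P_{uv}$. We call these outputs the \emph{probe}. Let
$\cZ_y$ be the resulting partition function, and set
\[
 \Gamma_y=\E[\ln\cZ_y-\ln\cZ\,|\,\cY_\epsilon].
\]
The computation in the proof of Lemma \ref{lem:basic}(a), performed given
$\cY_\epsilon$, shows that
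\[
 \Gamma_y=\int_0^\theta\E[\Xi_y(p^{(\theta')})\,|\,\cY_\epsilon]\,d\theta' ,
\]
where $p^{(\theta')}$ denotes the marginals when the probe has parameter
$\theta'$ in place of $\theta$.

The laws of the probe at $u$ under any two values of $X_u$ have relative
entropy at most $2\ell\theta m\,c_u(B)\le4L\theta$. Their total variation
distance is thus at most $\sqrt{2L\theta}$. So the $k$ laws have a common
component of mass at least $1-k\sqrt{2L\theta}$. This mass is at least
$e^{-\alpha}$, since $k\sqrt{2L\theta}\le1/2$. Hence the probe can be simulated
from a revelation at rate $\alpha$, for every $y$ and every
$\theta'\le\theta$. Jensen's inequality now gives
\[
 \Xi_y(p)\le\Gamma_y/\theta\le\E[\Xi_y(p^\alpha)|\cY_\epsilon]\le\Xi_y(p)+\Omega,
 \qquad
 \Omega:=2L\sum_u\E\big[\|p_u^\alpha-p_u\|\,\big|\,\cY_\epsilon\big].
\]
The variable $\Omega$ depends on neither $y$ nor $B$. It follows that
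\begin{equation}\label{sand}
 \E\max_{y\in\mathcal N_B}|\Xi_y(p)-\E\Xi_y(p)|
 \le2\E\Omega+\frac1\theta\E\max_{y\in\mathcal N_B}|\Gamma_y-\E\Gamma_y| .
\end{equation}
By \eqref{stab},
$\mathrm{Av}\,\E\Omega\le CL|V|\sqrt{\alpha/\delta}\le CL^{5/4}\delta|V|$.

\emph{Step 3: the union bound.} The following lemma is proved in
Appendix~\ref{app:free}.

\begin{lemma}[Free energy fluctuations]\label{lem:free}
For $|z|\le1/(2\ell)$ we have
$\ln\E e^{z(\Gamma_y-\E\Gamma_y)}\le CL^2z^2|V|$.
\end{lemma}

Apply it with $z=\delta^7/L$ and with $-z$. Bounding a maximum of exponentials
by their sum,
\[
 \frac1\theta\E\max_{y\in\mathcal N_B}|\Gamma_y-\E\Gamma_y|
 \le\frac{\ln(2|\mathcal N_B|)}{\theta z}+\frac{CL^2z|V|}\theta
 \le CL\big(\delta^{-13}|B|\ln(1/\delta)+\delta|V|\big).
\]
We have $m^{-1}\sum_B|B|\le\delta^{15}|V|$. So the average of the right side
over the classes is at most $CL\delta|V|$. Inserting these bounds in
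\eqref{sand} and \eqref{R2} gives $\mathrm{Av}|\cR_2|\le CL^2\delta|V|$. \qed

\section{Regular hosts: proofs of Theorem \ref{thm:reg} and Corollary
\ref{cor:sparse}}\label{sec:reg}

\subsection{A common lift}

Assume \eqref{H}. By Birkhoff's theorem, the doubly stochastic matrix $w/D$ is
a convex combination of permutation matrices. Thus
$w_{ij}=\sum_\sigma c(\sigma)\mathbf 1\{\sigma(i)=j\}$, with $c\ge0$ and
$\sum_\sigma c(\sigma)=D$. Since $w$ is symmetric with zero diagonal, we may
take $c(\sigma)=c(\sigma^{-1})$, and we have $c(\mathrm{id})=0$.

Let $V$ be the symmetric group on $[n]$, with rates
$w_{\sigma\sigma'}=c(\sigma'\sigma^{-1})$. Right multiplications preserve these
rates. The set $V$ is a lift in two ways.
\begin{itemize}
\item With fibres $V_i=\{\sigma:\sigma(1)=i\}$, it is a lift of the block
model. Indeed, the total rate from a node of $V_i$ to $V_j$ is $w_{ij}$, and
right multiplication by the stabilizer of $1$ is transitive on each fibre.
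\item With a single fibre, it is a lift of the one-node template of weight $D$.
\end{itemize}
The first description shows that $V$ satisfies \eqref{H}. So do the complete
lifts of the one-node template when $N$ is large. Apply Proposition
\ref{prop:comp} once for each description. The mutual informations per node of
the block model and of these complete lifts then differ by at most
$C\Lambda^2\kappa^{1/17}$. This also holds in the presence of side information
$\zeta$. Without side information, Propositions \ref{prop:up} and
\ref{prop:low} give the last assertion of Theorem \ref{thm:reg}.

\subsection{Removing the condition on the channel}

Now let $P$ be arbitrary, and put $R=D^{1/45}$. Let
$\mathsf d(q,q')^2=1-\sum_o\sqrt{q(o)q'(o)}$ define the Hellinger distance.
Join two labels $a,a'$ if
\[
 \mathsf d\big(P(\cdot|a,b),P(\cdot|a',b)\big)^2\le R/D\qquad\text{for all }b .
\]
Let $\zeta(a)$ be the connected component of $a$.

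We first show that observing $\zeta$ adds little information. Disclose each
label with probability $R^{-1/2}$, which costs at most $R^{-1/2}\ln k$ per
node. Consider the observations between a node $i$ and the other disclosed
nodes, together with the labels of those nodes. If $\zeta(a)\ne\zeta(a')$, the
affinity $1-\mathsf d^2$ between their laws under $X_i=a$ and $X_i=a'$ is at
most
\[
 \prod_j\big(1-R^{-1/2}w_{ij}\pi_{\min}R/D\big)\le e^{-\pi_{\min}\sqrt R},
 \qquad \pi_{\min}=\min_a\pi(a).
\]
The same final bound holds for the Poisson observations in a complete lift.
Maximum likelihood therefore finds $\zeta(X_i)$ with error probability at most
$ke^{-\pi_{\min}\sqrt R}$. By Fano's inequality, observing all the values
$\zeta(X_i)$ increases the mutual information per node by at most
$C_\pi R^{-1/2}$, in the block model and in the complete lifts.

Next, choose a representative $a_\gamma$ of each component $\gamma$. Define a
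symmetric channel $P'$ with one independent output for each unordered pair
$\{\gamma,\gamma'\}$ of components, possibly equal. On input $(a,b)$, this
output has law $P(\cdot|a,b)$ if $\{\zeta(a),\zeta(b)\}=\{\gamma,\gamma'\}$,
and law $P(\cdot|a_\gamma,a_{\gamma'})$ otherwise. When the values of $\zeta$
are known, $P'$ consists of one output of $P$ and independent noise. The two
channels then give the same mutual information.

By the triangle inequality and the symmetry of $P$, the laws of any one
coordinate of $P'$ under two inputs are at Hellinger distance at most
$2k\sqrt{R/D}$. Squared Hellinger distance is subadditive over independent
coordinates. Also $(x-y)^2/x\le4(\sqrt x-\sqrt y)^2$ for $0\le y\le x$. Hence
$s(P')\le CR/D$.

Thus $P'$ satisfies \eqref{H} with $\Lambda=CR$ and $\kappa=CR/D$, once $D$
exceeds a constant. For smaller $D$ the theorem is trivial, as both of its
terms lie in $[0,\ln k]$. Apply the comparison of the previous subsection to
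$P'$ with side information $\zeta$. Then return to $P$, remove $\zeta$ from
both systems, and let $N\to\infty$. This gives
\[
 \Big|\frac1nI(X;G)-\cI(D,\pi,P)\Big|
 \le C_\pi R^{-1/2}+CR^2(R/D)^{1/17}\le C_\pi D^{-1/90},
\]
which completes the proof of Theorem \ref{thm:reg}. \qed

\subsection{The sparse limit}

Here implicit constants depend on $A$. For large $D$, let $P_D$ be the
Bernoulli channel with means $A_{ab}/D$, so that $s(P_D)=O(1/D)$. Denote by
$T_D$, $\Psi_D$ and $\cI_D$ the objects of the one-node template with weight
$D$ and channel $P_D$.

For small $z$, the Bernoulli channel with means $zA_{ab}$ has information
function
\[
 z\big(\E_p\phi(A)-\phi(\E_pA)\big)+O(z^2).
\]
If $D\le1/\omega$, we can therefore replace the graph by the block model with
weights $DW_{ij}$ and channel $P_D$, at a cost $O(1/D)$ per node. That model
satisfies \eqref{H} with $\Lambda=O(1)$ and $\kappa=O(\omega)$. Theorem
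\ref{thm:reg} gives
\begin{equation}\label{sp}
 \tfrac1nI(X;G)=\cI_D+O(D^{-1}+\omega^{1/17}).
\end{equation}
Apply this to the uniform matrix $W$ with $n\to\infty$. We find that
$|\cI_D-\cI_{D'}|=O(1/D)$ for $D'\ge D$. So $\cI_D=\cI_\infty+O(1/D)$ for some
limit $\cI_\infty$.

To identify the limit, let $\mu$ have mean $\pi$. The points of $Y_1^\mu$ with
mark $1$ form the process $\Pi$. Given $X_1$, those with mark $0$ form an
independent Poisson process of intensity $(D-(Ay)_{X_1})\mu(dy)$. Its laws
under any two labels have relative entropy $O(1/D)$. Therefore
\[
 I(X_1;Y_1^\mu)=I(X_1;\Pi)+O(1/D),\qquad T_A(\mu)\preceq T_D(\mu).
\]
By Pinsker's inequality, the last two measures are at Wasserstein distance
$O(D^{-1/2})$. Furthermore, $DK(x\otimes y)$ equals
$\phi(x^{\mathsf T}Ay)+O(1/D)$ up to terms affine in $x$, and these terms
integrate to zero against $\mu^\circ-\mu$. Hence $\Psi_D\to\Psi_A$ and
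$T_D\to T_A$ uniformly, and the limits are continuous.

Any limit point of minimizing fixed points of $T_D$ is thus a fixed point of
$T_A$ at which $\Psi_A=\cI_\infty$. Conversely, if $\mu=T_A(\mu)$, then
$\mu\preceq T_D(\mu)$. Lemma \ref{lem:iter} gives $\cI_D\le\Psi_D(\mu)$, so
$\cI_\infty\le\Psi_A(\mu)$. This shows that $\cI_\infty$ is the minimum in
Corollary \ref{cor:sparse}. Taking $D=1/\omega$ in \eqref{sp} proves the
corollary for small $\omega$. For $\omega$ bounded away from zero it is
trivial. \qed

\appendix

\section{Channel estimates: proof of Lemma \ref{lem:chan}}\label{app:chan}

(a) Treating separately the cases $P^-\ge P^+/2$ and $P^-<P^+/2$, we get
\begin{equation}\label{xi}
 \xi\le2\ell\,(P^+-P^-)/P^+ .
\end{equation}
This proves the first bound, and also $\sum_o(P^+-P^-)\xi\le2\ell s$. The
second bound follows from
$\KL(pP\|p'P)\le\sum_o(pP-p'P)\ln(pP/p'P)$. For the third, the derivative of
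$K$ at $p''$ in the direction $p'-p$ is
$\sum_o(p'P-pP)\ln(p''P/\bar P)$. Here
$|p'P-pP|\le\frac12\|p-p'\|(P^+-P^-)$, and the logarithm is at most $\xi$ in
absolute value.

(b) Boundedness follows from $\bar P\ge P^+/k^2$. Smoothing multiplies
$P^+-P^-$ by $1-\gamma$, and multiplies $P^+$ by at least $1-\gamma$. So it
increases neither $s$ nor the ratio in \eqref{xi}. Consequently
\[
 |\partial_\gamma J_{P^\gamma}(p)|
 =\Big|\sum_{a,b,o}p(a,b)\big(\bar P(o)-P(o|a,b)\big)
 \ln\frac{P^\gamma(o|a,b)}{(pP^\gamma)(o)}\Big|\le2s\ln(k^2/\gamma).
\]
Integrating in $\gamma$ gives the claim.

(c) We have $J_P(p)=\sum_{a,b}p(a,b)K(e_a\otimes e_b)-K(p)$. By (a), $J_P$ is
at most $2\ell s$ and is $2\ell s$-Lipschitz. Let $p_j$ be the posterior after
$j$ uses of $P$. Pinsker's inequality gives $\E\|p_j-p\|\le2\sqrt{j\ell s}$.
The next use contributes $\E J_P(p_j)$, which is within
$4\sqrt j(\ell s)^{3/2}$ of $J_P(p)$. The Poisson information function
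therefore differs from $wJ_P$ by at most
\[
 4(\ell s)^{3/2}\sum_{j\ge1}\sqrt j\;\mathbb P(\mathrm{Poisson}(w)>j)
 \le Cw^2(\ell s)^{3/2}.
\]
Since $wJ_P$ is the Bernoulli information function, this proves (c). \qed

\section{Concentration of free energy: proof of Lemma \ref{lem:free}}
\label{app:free}

Consider the interpolating model, with or without the probe. Divide its
partition function by the prior probability of the allowed labellings, and let
$F$ be the logarithm of the quotient. This normalization cancels in
$\Gamma_y$. It amounts to conditioning each prior $\pi_u$ on the information
disclosed about $X_u$, including $\zeta(X_u)$ if that is given. Let $\omega_u$
consist of $X_u$ and the indicator that it is disclosed. The variables
$\omega_u$ are independent. As in \cite{BCM}, we treat the observations first
and the labels afterwards.

Given $\omega$, the observations and their outputs form a Poisson process with
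a finite intensity $\mathsf m$. Adding an observation with output $o$ changes
$F$ by at most $\xi(o)\le\ell$. At each node, the expected sum of $s(P)$ over
the observations that involve it is at most
$t\Lambda+(1-t)\Lambda+2\theta\Lambda\le3\Lambda$. By Lemma \ref{lem:chan}(a),
$\int\xi^2d\mathsf m\le12\ell^2\Lambda|V|$.

Wu's inequality \cite{Wu} states that a Poisson functional $U$ with add-one
differences $\nabla U$ satisfies
\[
 \mathrm{Ent}(e^U)\le\E\Big[e^U\int
 \big(\nabla U\,e^{\nabla U}-e^{\nabla U}+1\big)\,d\mathsf m\Big].
\]
We apply it to $U=zF$, and use $xe^x-e^x+1\le x^2$ for $|x|\le1$. Integrating
in $z$ (Herbst's argument) gives
\[
 \ln\E\big[e^{z(F-\E[F|\omega])}\,\big|\,\omega\big]\le12z^2\ell^2\Lambda|V|,
 \qquad |z|\le1/\ell .
\]

Now remove all pair, decoupled and probe observations that involve a node $u$.
The conditional law of $F$ then no longer depends on $\omega_u$. Restore these
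observations one at a time. Each changes the conditional mean by an average of
terms
\[
 \sum_oq(o)\ln\frac{q'(o)}{\bar P(o)}=\KL(q\|\bar P)-\KL(q\|q'),
\]
where $q$ and $q'$ are mixtures of rows of its channel $P$. By Lemma
\ref{lem:chan}(a), such a term is at most $2\ell s(P)$ in absolute value. The
total change is thus at most $6L$. So changing $\omega_u$ changes
$\E[F|\omega]$ by at most $12L$. The bounded differences inequality and the
previous display yield
\[
 \ln\E e^{z(F-\E F)}\le CL^2z^2|V|,\qquad |z|\le1/\ell .
\]
Finally, $\Gamma_y$ is a conditional expectation of the difference of two such
variables $F$. Jensen's inequality and Cauchy--Schwarz give the lemma. \qed

\end{document}
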